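# The Memory Cost of Inference-Time Nash Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-$N$ sampling can use any amount of test-time compute while storing only two responses: the best so far and the newest. Best-of-Nash, its counterpart for general preferences, stores every sample. We prove that a large memory is unavoidable, and we determine how large. Any algorithm that draws $N$ responses and stores at most $m$ at a time has worst-case duality gap at least $m^{-1/2}\exp(-O(\sqrt{\log N\log\log N}))$. This holds with an exact preference oracle, unlimited computation, and opponents of constant coverage. A simple self-play algorithm matches the bound. Hence the optimal gap is $m^{-1/2+o(1)}$ for every sufficiently large polynomial sampling budget. The restriction on the budget is necessary, since exponentially many samples achieve gap $\widetilde O(1/m)$. However, no budget brings the gap below $2^{-O(m)}$, so no procedure with fixed memory converges to equilibrium uniformly over preferences. The main proof is a multiscale rotation-invariance argument on the comparisons made by the algorithm.

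## 1 Introduction

Inference-time alignment improves a language model by sampling candidate responses and selecting one. When preferences come from a scalar reward, Best-of-$N$ needs no pool of candidates. It compares each new response with the current champion and discards the loser. Its quality against an exact reward is therefore governed by the number of samples, and it can keep running in constant memory.

The preferences of a population can be cyclic. The natural target is then a Nash equilibrium of the preference game (Munos et al., 2024). Hosseini, Mandal and Zhang (2026) brought this target to inference time. Their two algorithms, Best-of-Nash and Nash Mirror Descent, store all $N$ samples and compare every pair. They argue that the problem is fundamentally harder than reward-based alignment, and they ask whether active selection of pairs can reduce its cost.

The usual way to select pairs actively is to eliminate responses along the way, as in knockout brackets, champion–challenger chains and evolving populations. There is reason to hope that this works. The algorithm does not have to describe an equilibrium. It only has to return one response with the right distribution, and a random process with little state can have a very rich output distribution. This leads to the question that we study.

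> *Can more sampling replace a large pool of candidates under general preferences? How many responses must be kept in order to output one from an approximate Nash policy?*

### 1.1 Our Contributions

We consider algorithms that draw at most $N$ responses and keep at most $m$ available for comparison at any time. No other resource is limited.

1. **Lower Bound (main result).** Every such algorithm has duality gap at least $m^{-1/2}N^{-o(1)}$ on some instance (Theorem 3). Thus reaching gap $\delta$ with $\mathrm{poly}(1/\delta)$ samples requires storing $\delta^{-2+o(1)}$ responses. Under rewards, two suffice.
2. **Matching Algorithm.** Streaming Self-Play has gap $\widetilde O(m^{-1/2})$ against opponents of coverage $C$, using $\widetilde O(Cm)$ samples (Theorem 1). The gap depends only logarithmically on $C$. This determines the optimal exponent (Corollary 1).
3. **Exponential Budgets.** A recursive algorithm has gap $\widetilde O(1/m)$ using $\exp(\widetilde O(m))$ samples (Theorem 2). So the lower bound has to depend on $N$.
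4. **Unlimited Budgets.** For every $N$, the gap is at least $2^{-O(m)}$ (Theorem 4).

### 1.2 Related Work

**Inference-Time Alignment.** Huang et al. (2025) and Sriraman and Block (2026) study how coverage, oracle error and sample size govern reward-based selection. Cai and Zheng (2026) study test-time scaling with several outputs, and Guan and Du (2026) select by pairwise tournaments. The lower bound of Hosseini et al. (2026) comes from oracle error and vanishes for an exact oracle. We know of no earlier memory lower bound for this problem.

**Learning in Zero-sum Games.** Our algorithms are short adaptations of the methods of Grigoriadis and Khachiyan (1995) and Nemirovski (2004), implemented with soft Best-of-$n$ sampling (Verdun et al., 2025). Opponents of bounded density appear in Daskalakis et al. (2023). Query bounds for matrix games (Maiti et al., 2023; Karmarkar et al., 2026) allow access to any action at any time. Bounds on equilibrium support size (Althöfer, 1994; Charikar et al., 2025) do not apply here, because the law of our output may have arbitrarily large support.

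**Selection with Limited Memory.** Assadi and Wang (2020) also measure memory by the number of stored items, and show that a constant number suffices to find the best coin in a stream. Brandl and Brandt (2024) approximate a Nash policy by a process on a large urn.

**Proof Techniques.** The hard game in Theorem 3 is a noisy, high-dimensional version of the chains used in first-order lower bounds (Ouyang and Xu, 2021). Differentiating along a rotation to show decay of correlations goes back to Mermin and Wagner (1966); see also the local Ward identities of Aizenman and Simon (1980). Edmonds et al. (1999) prove a time–space tradeoff of a similar quasi-polynomial form for graph connectivity. Theorem 4 uses the parity gadgets of Cai, Fürer and Immerman (1992), with an argument related to that of Roberson (2022).

## 2 Preliminary

We fix a prompt and omit it from the notation. An *instance* consists of a finite response space $\mathcal Y$, a base policy $\pi_{\rm ref}$, a true preference $\mathbb P^*$ and an oracle $\widehat{\mathbb P}$. We work with the skew-symmetric margins
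$$A^*(y,z)=2\mathbb P^*(y\succ z)-1,\qquad A(y,z)=2\widehat{\mathbb P}(y\succ z)-1,$$
extended bilinearly to policies. The oracle error $\varepsilon$ is the norm of $\widehat{\mathbb P}-\mathbb P^*$ in $L^2(\pi_{\rm ref}\otimes\pi_{\rm ref})$. Logarithms are natural unless a base is given.

**Duality Gap and Coverage.** For $C\ge1$, define
$$\mathrm{Gap}_C(\hat\pi)=\max_{\pi\le C\pi_{\rm ref}}A^*(\pi,\hat\pi).$$
The duality gap of Hosseini et al. is the same maximum over all policies. It is always at least $\mathrm{Gap}_C$. The two agree when $C$ is the universal coverage $1/\min_y\pi_{\rm ref}(y)$. Our upper and lower bounds therefore both apply to their measure.

**Bounded-Memory Algorithms.** An *$(m,N)$-algorithm* runs for at most $N$ rounds. In each round it discards any stored responses it chooses, and then draws and stores one fresh sample from $\pi_{\rm ref}$. It may query $A$ on any two stored responses. At most $m$ responses are stored at any time, and the output is one of them.

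The algorithm may know $\pi_{\rm ref}$, read the responses, randomize, compute without limit, and record every answer that it receives. The only restriction is that a discarded sample cannot be recalled. We write $\hat\pi$ for the law of the output, and define
$$\delta_C(m,N)=\inf_{(m,N)\text{-algorithms}}\ \sup_{\text{instances with }\varepsilon=0}\mathrm{Gap}_C(\hat\pi).$$

**The Reward-Based Benchmark.** For an exact Bradley–Terry oracle, Best-of-$N$ is a $(2,N)$-algorithm with $\mathrm{Gap}_C\le e^{-N/C}$. Indeed, for $\pi\le C\pi_{\rm ref}$, rejection sampling extracts a draw from $\pi$ out of the $N$ samples with probability at least $1-e^{-N/C}$. The output has at least the reward of that draw, and $A^*(\pi,\pi)=0$.

## 3 The Streaming Self-Play Algorithm

Given scores $g:\mathcal Y\to\mathbb R$, *soft Best-of-$n$* draws $y_1,\dots,y_n\sim\pi_{\rm ref}$ and returns $y_i$ with probability proportional to $e^{g(y_i)}$. It needs to store only two responses, since $y_i$ can replace the current choice with probability $e^{g(y_i)}/\sum_{j\le i}e^{g(y_j)}$. Let $\sigma(g)$ be the law of its output, and put
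$$\Phi(g)=\mathbb E\log\sum_{i=1}^ne^{g(y_i)},\qquad D(g,g')=\Phi(g)-\Phi(g')-\langle\sigma(g'),g-g'\rangle .$$

**Lemma 1.** *For all scores $g,g'$ and all policies $\pi\le C\pi_{\rm ref}$:*

*(a)* $\tfrac12\|\sigma(g)-\sigma(g')\|_1^2\le D(g,g')\le\tfrac12\|g-g'\|_\infty^2$.

*(b)* $\langle\pi,g\rangle\le\Phi(g)+2\|g\|_\infty e^{-n/C}$.

*(c) If $\hat\pi\le n\pi_{\rm ref}$, then $A^*(\pi,\hat\pi)\le A(\pi,\hat\pi)+2\varepsilon\sqrt{Cn}$.*

The proof is in Appendix A. The hypothesis of (c) holds for every rule that selects among $n$ fresh samples.

> **Algorithm 1: Streaming Self-Play**
>
> 1. Set $T=m-1$, $n=\lceil C\log m\rceil$ and $\eta=\sqrt{2\log n/T}$.
> 2. For $t=1,\dots,T$: draw $z_t$ by soft Best-of-$n$ with scores $g_{t-1}=\eta\sum_{s<t}A(\cdot,z_s)$, and store it.
> 3. Return a uniformly random element of $z_1,\dots,z_T$.

**Theorem 1.** *For $m\ge3$, Algorithm 1 is an $(m,mn)$-algorithm, and*
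$$\mathrm{Gap}_C(\hat\pi)\le\sqrt{\frac{2\log n}{m-1}}+\frac2m+2\varepsilon\sqrt{Cn}.$$

*Proof.* Step $t$ stores at most $(t-1)+2\le m$ responses. Given the past, $z_t$ has law $\sigma(g_{t-1})$, so $A(\sigma(g_{t-1}),z_t)$ has mean zero by skew-symmetry. Lemma 1(a) gives $\mathbb E\Phi(g_T)\le\log n+\eta^2T/2$. Also $\mathbb E\langle\pi,g_T\rangle=\eta TA(\pi,\hat\pi)$ and $\|g_T\|_\infty\le\eta T$. By Lemma 1(b),
$$A(\pi,\hat\pi)\le\frac{\log n}{\eta T}+\frac\eta2+\frac2m .$$
Lemma 1(c) completes the proof. ∎

## 4 The Recursive Extragradient Algorithm

Algorithm 1 represents each past policy by one stored response. With a much larger budget, it can instead sample each past policy again whenever that policy is needed.

> **Algorithm 2: Recursive Extragradient**
>
> 1. Set $T=\lfloor m/4\rfloor$, $n=\lceil C\log m\rceil$ and $k=n^2T^3$.
> 2. Define samplers $\mathsf Q_1,\mathsf P_1,\dots,\mathsf Q_T,\mathsf P_T$, with output laws $q_t$ and $p_t$, as follows.
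>    - $\mathsf Q_t$ runs soft Best-of-$n$ with estimates of $g_{t-1}=\sum_{s<t}A(\cdot,p_s)$.
>    - $\mathsf P_t$ runs soft Best-of-$n$ with estimates of $\tilde g_t=g_{t-1}+A(\cdot,q_t)$.
>    - Each term of a candidate's score is estimated by averaging its margins against $k$ fresh outputs of the corresponding sampler, generated one at a time.
> 3. Return an output of $\mathsf P_t$ for a uniformly random $t$.

**Theorem 2.** *For $m\ge4$, Algorithm 2 is an $(m,N)$-algorithm with $N=\exp(O(m\log(Cm)))$, and*
$$\mathrm{Gap}_C(\hat\pi)\le\frac{\log n+7}{\lfloor m/4\rfloor}+\frac2m+2\varepsilon\sqrt{Cn}.$$

The proof is in Appendix B.

## 5 Lower Bound

Theorem 2 shows that samples can replace some memory. Our main result is that polynomially many samples cannot improve the exponent in Theorem 1.

**Theorem 3.** *There is an absolute constant $c$ such that, for all $m\ge1$ and $N\ge3$,*
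$$\delta_3(m,N)\ \ge\ \frac1{\sqrt m}\exp\!\Big(-c\sqrt{\log N\,\log\log N}\Big).$$
*The hard instances have a uniform base policy, and every comparison of distinct responses has a deterministic winner.*

*Proof Sketch.* Each response has hidden Gaussian vectors $x_1,\dots,x_L\in\mathbb R^d$, where $L=N^{o(1)}$ and $d=mN^{o(1)}$. All responses share a fixed vector $x_0=v$. A comparison depends on inner products between adjacent levels of the two responses. One fixed opponent beats every policy under which $\langle v,x_L\rangle$ has small mean. So the algorithm must carry the direction $v$ from level $0$ to level $L$.

We show that the answers are almost insensitive to a rotation of level $L$ relative to level $0$. The induction hypothesis is that, during a short time window, a rotation across a block of levels is undetectable if it fixes the vectors stored at the two ends of the window. Joining $r$ windows requires fixing the vectors of $O(rm)$ responses. In different blocks, these vectors span nearly orthogonal subspaces. A general infinitesimal rotation therefore splits into $O(\log N)$ undetectable pieces, one per block, and a negligible remainder. Multiplying the number of levels by $O(\log N)$ thus multiplies the time needed by $r$. The full proof is in Appendix C.2. ∎

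Theorems 1 and 3 together determine the optimal gap.

**Corollary 1.** *Let $m\to\infty$ and $C\ge3$. If $N\ge m\lceil C\log m\rceil$ and $\log N=o(\log^2m/\log\log m)$, then*
$$\delta_C(m,N)=m^{-1/2+o(1)}.$$

For fixed $m$, the bound in Theorem 3 tends slowly to zero as $N$ grows. The optimal gap does not.

**Theorem 4.** *For all $m,N\ge1$, we have $\delta_3(m,N)\ge2^{-30m-13}$.*

*Proof Sketch.* Responses are local solutions of parity constraints on a binary tree of height $O(m)$. A good policy must be biased toward the correct sign at the root. Any such bias yields a way to sweep the whole tree while cutting at most $3m$ edges at a time, which is impossible. The full proof is in Appendix C.3. ∎

**Remark 1 (Elimination procedures).** A knockout bracket on $N$ samples can be evaluated with $m\le\log_2N+1$, by always playing the larger sub-bracket first. Theorem 3 rules out a polynomial convergence rate for every procedure with $m=N^{o(1)}$, whatever its rule for choosing survivors. Theorem 4 applies to every population or urn of fixed size.

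**Remark 2 (Contrast with reward-based alignment).** Both lower bounds have $\varepsilon=0$ and $C=3$. With these parameters, Best-of-$N$ achieves gap $e^{-N/3}$ under rewards while storing two responses. The separation is therefore due to the preferences themselves, and not to oracle error or poor coverage.

## 6 Conclusion and Limitations

Under general preferences and polynomial sampling budgets, the optimal duality gap with $m$ stored responses is $m^{-1/2+o(1)}$. Running a small pool for longer cannot replace a large pool.

Our results are worst-case, and we report no experiments. The hard response spaces are large relative to $N$, as they are for language models, but their preferences are artificial. We count a response as stored for as long as it can be sent to the oracle again, even if only its text or random seed is kept.

We have not determined the tradeoff beyond the range of Corollary 1. For constant $C$ and unlimited samples, the optimal gap lies between $2^{-O(m)}$ and $\widetilde O(1/m)$. It is also open whether quasi-polynomially many samples can improve the exponent $1/2$.

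## A Omitted Proofs from Section 3

*Proof of Lemma 1.* (a) Fix $y_1,\dots,y_n$. Let $s,s'$ be the vectors of selection probabilities under $g,g'$, and let $h_i=g(y_i)-g'(y_i)$. Then $D(g,g')$ is the expectation of
$$\log\sum_is'_ie^{h_i}-\sum_is'_ih_i=\mathrm{KL}(s'\|s).$$
Pinsker's inequality and Hoeffding's lemma give
$$\tfrac12\|s-s'\|_1^2\le\mathrm{KL}(s'\|s)\le\tfrac12\max_ih_i^2. \tag{1}$$
Take expectations, and use $\|\sigma(g)-\sigma(g')\|_1\le\mathbb E\|s-s'\|_1$ and Jensen's inequality.

(b) Accept each $y_i$ independently with probability $\pi(y_i)/(C\pi_{\rm ref}(y_i))$. No sample is accepted with probability at most $e^{-n/C}$. Otherwise the first accepted sample has law $\pi$. Hence
$$\Phi(g)\ge\mathbb E\max_ig(y_i)\ge\langle\pi,g\rangle-2\|g\|_\infty e^{-n/C}.$$

(c) The densities of $\pi$ and $\hat\pi$ have $L^2(\pi_{\rm ref})$ norms at most $\sqrt C$ and $\sqrt n$. The function $A^*-A$ has $L^2$ norm $2\varepsilon$. Apply Cauchy–Schwarz. ∎

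## B Omitted Proofs from Section 4

*Proof of Theorem 2.* A sampler calls only earlier samplers, so at most $2T$ calls are active at once. Each stores two responses, for a total of $4T\le m$. Each call draws $n$ samples and makes at most $nTk$ further calls, which gives the bound on $N$.

Each estimated score has mean absolute error at most $\sqrt{T/k}$. Inequality (1) holds for arbitrary score vectors, so with $\xi=n\sqrt{T/k}=1/T$ we get
$$\|q_t-\sigma(g_{t-1})\|_1\le\xi,\qquad\|p_t-\sigma(\tilde g_t)\|_1\le\xi .$$
By the definition of $D$,
$$\Phi(g_t)-\Phi(g_{t-1})=A(\sigma(\tilde g_t),p_t)+D(g_t,\tilde g_t)-D(g_{t-1},\tilde g_t).$$
The first term is at most $\xi$, because $A(p_t,p_t)=0$. Let $\Delta=\|\sigma(\tilde g_t)-\sigma(g_{t-1})\|_1\le2$. Then $\|g_t-\tilde g_t\|_\infty\le\|p_t-q_t\|_1\le\Delta+2\xi$. By Lemma 1(a), the increment is at most
$$\xi+\tfrac12(\Delta+2\xi)^2-\tfrac12\Delta^2\le7\xi .$$
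Hence $\Phi(g_T)\le\log n+7$. Since $g_T=TA(\cdot,\hat\pi)$, parts (b) and (c) of Lemma 1 finish the proof. ∎

## C Omitted Proofs from Section 5

### C.1 Hidden Types

A *type model* consists of a distribution $\nu$ on types and, for each ordered pair of types $(\theta,\theta')$, the law of an answer in $[-1,1]$ with mean $\bar A(\theta,\theta')$. Swapping the two types negates the answer.

In an *ideal run*, the samples receive independent types from $\nu$. Given the types, each pair of samples receives one independent answer. The algorithm sees only the answers to its queries. We write $o$ for the index of its output.

**Lemma 2.** *Let $H$ be a set of types with $\nu(H)>1/3$, and let $\theta\sim\nu(\cdot\mid H)$ be independent of the run. If every deterministic $(m,N)$-algorithm satisfies $\mathbb E\bar A(\theta,\theta_o)\ge\delta$ in the ideal run, then $\delta_3(m,N)\ge\delta$.*

*Proof.* Let $\pi_{\rm ref}$ be uniform on $\mathcal Y=\{1,\dots,M\}$. Draw a type for each response and an answer for each pair of distinct responses. Let $A=A^*$ be the resulting matrix. Let $H_M$ be the set of responses with type in $H$. Let $\pi^\dagger$ be uniform on $H_M$ if $|H_M|\ge M/3$, and equal to $\pi_{\rm ref}$ otherwise. Then $\pi^\dagger\le3\pi_{\rm ref}$.

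Consider any randomized algorithm, with output $\hat y$, and let $y$ be an independent uniform response. Since $|H_M|/M\to\nu(H)$ in probability,
$$\mathbb EA(\pi^\dagger,\hat\pi)=\nu(H)^{-1}\,\mathbb E\big[\mathbf 1\{y\in H_M\}A(y,\hat y)\big]+o(1)$$
as $M\to\infty$.

With probability at least $1-(N+1)^2/M$, the response $y$ and the $N$ samples are distinct. Condition on their names and on the algorithm's coins, all of which are independent of the instance. What remains is an ideal run of a deterministic algorithm, in which no pair involving $y$ is queried. So the expectation is at least $\delta-o(1)$, uniformly over algorithms. Some instance attains at least this expectation. ∎

From now on the algorithm is deterministic. We may assume that it compares each new sample with all stored samples on arrival, and makes no other queries. The sequence of answers is the *transcript* $\tau$. It determines the set $E$ of compared pairs, the samples stored at each time, and the index $o$.

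### C.2 Proof of Theorem 3

We use two standard facts.

- **Singular values** (Davidson and Szarek, 2001, Theorem II.13). For $k\le d$, all singular values of a $d\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt d$, except with probability at most $2e^{-t^2/2}$.
- **Hypercontractivity** (Janson, 1997, Chapter 5). A polynomial $f$ of degree at most two in independent Gaussians satisfies $\|f\|_p\le(p-1)\|f\|_2$ for $p\ge2$.

We may assume that $N$ exceeds any given absolute constant, since $\delta_3$ is nonincreasing in $N$ and we can enlarge $c$. We may also assume $m\le N$, since $\delta_3(m,N)=\delta_3(N,N)$ for $m>N$.

**Parameters.** Set
$$J=\Big\lceil\sqrt{\log N/\log\log N}\Big\rceil,\qquad r=\big\lceil(N+1)^{1/J}\big\rceil,\qquad b=3\lceil2\log_2N\rceil,$$
$$L=b^J+1,\qquad s=(r+1)mL,\qquad d=\lceil10^8s\log N\rceil,\qquad R=8b\sqrt{2Ld}.$$
Then
$$r,L\le e^{O(\sqrt{\log N\log\log N})},\qquad (br)^J\le N^{1+o(1)},\qquad d\le N^{1+o(1)},\qquad 2^{-b}\le N^{-6}. \tag{2}$$

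**The type model.** A type is a tuple $X=(x_1,\dots,x_L)$ of independent standard Gaussian vectors in $\mathbb R^d$. We call $x_l$ its vector at *level* $l$. Let $\alpha=\mathbb E|Z|$ for a standard normal $Z$, so that $0.63<\alpha^2<1$. Let $e_1,e_2$ be the first two coordinate vectors. For every type, set $x_0=v:=\alpha e_1/\sqrt L$. Define the skew-symmetric function
$$\Lambda(Y,X)=\frac1R\sum_{l=0}^{L-1}\big(\langle y_{l+1},x_l\rangle-\langle y_l,x_{l+1}\rangle\big).$$
Fix a smooth odd function $\phi$ with $|\phi|\le1/2$, $|\phi'|\le1$, and $\phi(t)=t$ for $|t|\le1/4$. The answer for $(Y,X)$ is a random sign with mean $\phi(\Lambda(Y,X))$.

Write $X^i=(x^i_l)_l$ for the type of sample $i$, and $\Lambda_{ij}=\Lambda(X^i,X^j)$. Given the types, a transcript with answers $a_{ij}$ has probability
$$w_\tau=\prod_{(i,j)\in E}\frac{1+a_{ij}\phi(\Lambda_{ij})}2 .$$
This formula accounts for adaptivity, since $E$ is a function of $\tau$. Thus $\mathbb Ef=\sum_\tau\int f\,w_\tau\,d\gamma$, where $\gamma$ is the Gaussian law of all $N$ types.

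The main step is the following bound.

**Lemma 3.** *We have $|\mathbb E\langle e_1,x^o_L\rangle|\le1/N$.*

*Proof of Theorem 3 from Lemma 3.* Let $H=\{Y:\sum_{l=1}^L\langle e_1,y_l\rangle>0\}$, which has measure $1/2$. If $Y\sim\nu(\cdot\mid H)$, then $\mathbb Ey_l=v$ for every $l\ge0$. The sum defining $\Lambda$ telescopes, and
$$\mathbb E\Lambda(Y,X^o)=\frac{\|v\|^2-\mathbb E\langle v,x^o_L\rangle}R\ge\frac{0.63/L-1/N}R .$$

It remains to account for $\phi$. For two independent draws from $\nu$, the polynomial $R\Lambda$ is a sum of $2L$ uncorrelated centered terms, each of variance at most $d$. Hypercontractivity gives $\|\Lambda\|_b\le1/8$. Also $|\phi(t)-t|\le(4|t|)^b$ for every real $t$. The law of $Y$ has density at most $2$ with respect to $\nu$. Bounding the error at sample $o$ by the sum of the errors at all samples, we obtain
$$\mathbb E\,|\phi(\Lambda(Y,X^o))-\Lambda(Y,X^o)|\le2N\cdot2^{-b}\le2N^{-5}.$$
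By (2), $\mathbb E\phi(\Lambda(Y,X^o))\ge1/(2LR)$ for large $N$. Finally,
$$LR=O\big(\sqrt{mr}\,L^2\log^{3/2}N\big)\le\sqrt m\,e^{O(\sqrt{\log N\log\log N})}.$$
Lemma 2 completes the proof. ∎

The rest of this subsection proves Lemma 3.

**Windows and blocks.** Extend the run to $r^J\ge N+1$ rounds. In the added rounds nothing is drawn and all stored samples are discarded.

A *window* $W$ is an interval of rounds. Its *boundary* $\partial W$ is the set of samples stored just before $W$ or at the end of $W$. Its *interior* is the set of samples both drawn and discarded during $W$. Both sets are determined by $\tau$. They have two properties:

- Every comparison made during $W$ involves only boundary and interior samples.
- Every comparison involving an interior sample is made during $W$.

A *block* is a set of levels $I=(p,p']=\{p+1,\dots,p'\}$ with $0\le p<p'\le L-1$. The *boundary vectors* of $(W,I)$ are the $x^i_l$ with $i\in\partial W$ and $l\in I$. The *interior vectors* are defined in the same way from the interior of $W$.

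**Derivatives along rotations.** Matrices carry the Frobenius inner product. For a random matrix $\Omega$, write $\|\Omega\|_{(k)}=(\mathbb E\|\Omega\|_F^k)^{1/k}$. For $0\le l<L$, define
$$K_{W,l}=\frac1R\sum_{(i,j)\text{ compared during }W}\frac{a_{ij}\phi'(\Lambda_{ij})}{1+a_{ij}\phi(\Lambda_{ij})}\Big(x^j_l(x^i_{l+1})^\top-x^i_l(x^j_{l+1})^\top\Big).$$
The scalar coefficients in the sum have absolute value at most $2$. Summing over all pairs of samples gives
$$\|K_{W,l}\|_{(2)}\le2N^2d. \tag{3}$$

These matrices compute derivatives of the likelihood. Let $\Omega$ be skew-symmetric. Apply $e^{t\Omega}$ to all vectors at some chosen levels, and differentiate at $t=0$ the part of $\log w_\tau$ that comes from comparisons during $W$. The $l$-th summands of the $\Lambda_{ij}$ contribute
$$\begin{cases}+\langle\Omega,K_{W,l}\rangle&\text{if level }l+1\text{ is rotated and level }l\text{ is not},\\ -\langle\Omega,K_{W,l}\rangle&\text{if level }l\text{ is rotated and level }l+1\text{ is not},\\ 0&\text{otherwise.}\end{cases} \tag{4}$$

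Now let $\Omega$ be a skew-symmetric matrix that is a function of $\tau$ and the types, with $\|\Omega\|_{(4)}<\infty$. Call it *admissible for $(W,I)$* if, for each fixed $\tau$:

- it does not depend on the interior vectors of $(W,I)$, and
- it maps every boundary vector of $(W,I)$ to zero.

**Lemma 4.** *If $\Omega$ is admissible for $(W,(p,p'])$, then $\mathbb E\langle\Omega,K_{W,p}\rangle=\mathbb E\langle\Omega,K_{W,p'}\rangle$.*

*Proof.* Fix $\tau$ and all vectors other than the interior vectors. This fixes $\Omega$. Apply $e^{t\Omega}$ to every interior vector. This preserves their Gaussian measure, so the integral of $w_\tau$ over them does not depend on $t$.

Comparisons outside $W$ are unaffected. For comparisons during $W$, the operation is the same as rotating all vectors at the levels in $(p,p']$, because $e^{t\Omega}$ fixes the boundary vectors. By (4), the derivative of $w_\tau$ at $t=0$ is $w_\tau\langle\Omega,K_{W,p}-K_{W,p'}\rangle$.

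For all $t$, the derivative is bounded by a fixed polynomial in the norms of the vectors. So we may differentiate under the integral, and this expression integrates to zero. Now integrate over the remaining vectors and sum over $\tau$. Absolute integrability follows from (3). ∎

We denote the common value in Lemma 4 by $\mathcal K_{W,I}(\Omega)$.

**Near-orthogonality.** Let $\mathcal G$ be the event that, for every set of at most $s$ of the $NL$ Gaussian vectors, all eigenvalues of the Gram matrix lie in $[0.99d,1.01d]$. There are at most $N^{2s}$ such sets. The singular value bound with $t=\sqrt d/1000$ gives
$$\Pr(\mathcal G^c)\le2N^{2s}e^{-d/(2\cdot10^6)}\le N^{-24}. \tag{5}$$
Since $\mathcal G$ covers all sets, it covers those that the algorithm selects adaptively.

**Lemma 5.** *Let $\zeta=4dN^{-4}$, $\beta_0=0$ and $\beta_j=br\beta_{j-1}+\zeta$. If $|W|=r^j$, $|I|=b^j$, and $\Omega$ is admissible for $(W,I)$, then*
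$$|\mathcal K_{W,I}(\Omega)|\le\beta_j\|\Omega\|_{(4)} .$$

*Proof.* We use induction on $j$. For $j=0$, the window is one round and $I=\{p+1\}$. Every sample compared in that round is stored at its end. So $\Omega x^i_{p+1}=0$ for all such samples, and $\langle\Omega,K_{W,p}\rangle=0$.

Let $j\ge1$. Split $W$ into consecutive equal windows $W_1,\dots,W_r$. Split $I$ into consecutive equal blocks $I_k=(p_{k-1},p_k]$ for $k=1,\dots,b$. Let $S=\bigcup_h\partial W_h$. Then $\partial W\subseteq S$, and $S$ contains no interior sample of any $W_h$. The memory bound gives
$$|S|\le(r+1)m .$$

*Step 1: decomposing $\Omega$.* Let $U$ be the span of the boundary vectors of $(W,I)$, and let
$$F_k=\mathrm{span}\{x^i_l:\ i\in S\setminus\partial W,\ l\in I_k\}.$$
Let $Q_k$ be the orthogonal projection onto $(U+F_k)^\perp$. Define
$$\Omega_0=\Omega,\qquad\Theta_k=Q_k\Omega_{k-1}Q_k,\qquad\Omega_k=\Omega_{k-1}-\Theta_k .$$
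All these matrices are skew-symmetric and vanish on $U$. Their Frobenius norms are at most $\|\Omega\|_F$, because $M\mapsto Q_kMQ_k$ is an orthogonal projection on the space of matrices.

The matrix $\Omega_{k-1}$ depends on the interior vectors of $(W,I)$ only through $F_1,\dots,F_{k-1}$. It is therefore admissible for $(W,I_k)$, and Lemma 4 gives
$$\mathbb E\langle\Omega_{k-1},K_{W,p_{k-1}}\rangle=\mathbb E\langle\Theta_k,K_{W,p_k}\rangle+\mathbb E\langle\Omega_k,K_{W,p_k}\rangle. \tag{6}$$

The matrix $\Theta_k$ depends on the interior vectors of $(W,I)$ only through samples in $S$. It maps $x^i_l$ to zero for all $i\in S$ and $l\in I_k$. It is therefore admissible for every $(W_h,I_k)$. Since $K_{W,l}=\sum_hK_{W_h,l}$, the induction hypothesis bounds the first term on the right of (6) by $r\beta_{j-1}\|\Omega\|_{(4)}$ in absolute value. Summing over $k$ gives
$$|\mathcal K_{W,I}(\Omega)|\le br\beta_{j-1}\|\Omega\|_{(4)}+\mathbb E\big[\|\Omega_b\|_F\|K_{W,p_b}\|_F\big]. \tag{7}$$

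*Step 2: the remainder contracts on $\mathcal G$.* The vectors $x^i_l$ with $i\in S$ and $l\in I$ number at most $s$. Project those with $i\notin\partial W$ onto $U^\perp$. The Gram matrix of the projected vectors is a Schur complement of the Gram matrix of all these vectors. On $\mathcal G$, its eigenvalues therefore also lie in $[0.99d,1.01d]$.

Let $P_k$ be the orthogonal projection onto $(U+F_k)\cap U^\perp$, which is the span of the projected vectors from block $I_k$. The off-diagonal blocks of the projected Gram matrix have norm at most $0.01d$. Its diagonal blocks have eigenvalues at least $0.99d$. Hence
$$\|P_kP_{k'}\|_{\rm op}\le1/99\qquad\text{for }k\ne k'.$$

The sum $P_k+Q_k$ is the projection onto $U^\perp$. The matrix $\Omega_{k-1}$ vanishes on $U$ and, by skew-symmetry, has range in $U^\perp$. Therefore
$$\Omega_k=P_k\Omega_{k-1}+Q_k\Omega_{k-1}P_k .$$
Apply this identity for three consecutive indices, which we call $1,2,3$. This produces eight terms.

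- In the four terms that use the second summand at least twice, the right factor contains a product $P_kP_{k'}$ with $k\ne k'$.
- In the other four, the left factor is $P_3P_2P_1$, $P_3P_2Q_1$, $Q_3P_2P_1$, or $P_3Q_2P_1=P_3P_1-P_3P_2P_1$.

So three steps multiply the Frobenius norm by at most $9/99<1/8$. Since $3$ divides $b$, we have $\|\Omega_b\|_F\le2^{-b}\|\Omega\|_F$ on $\mathcal G$.

*Step 3: conclusion.* By Hölder's inequality, (2), (3) and (5), the last term of (7) is at most
$$\big(2^{-b}+\Pr(\mathcal G^c)^{1/4}\big)\,\|\Omega\|_{(4)}\cdot2N^2d\le\zeta\|\Omega\|_{(4)} .$$
This completes the induction. ∎

*Proof of Lemma 3.* Let $W$ be the whole extended run and let $I=(0,L-1]$. Then $|W|=r^J$, $|I|=b^J$ and $\partial W=\emptyset$.

Put $\Gamma=e_2e_1^\top-e_1e_2^\top$ and $f=\langle e_2,x^o_L\rangle$. For each fixed $\tau$, the integral $\int f\,w_\tau\,d\gamma$ is unchanged when $e^{t\Gamma}$ is applied to all vectors at level $L$. Differentiate at $t=0$, using (4) and $\langle e_2,\Gamma x\rangle=\langle e_1,x\rangle$. Summing over $\tau$ gives
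$$\mathbb E\langle e_1,x^o_L\rangle=-\mathbb E\langle f\Gamma,K_{W,L-1}\rangle .$$

The matrix $f\Gamma$ depends only on $\tau$ and level $L$, and there are no boundary vectors. So it is admissible for $(W,I)$. Also $\mathbb Ef^4\le\sum_i\mathbb E\langle e_2,x^i_L\rangle^4=3N$. By (2), $\beta_J\le(br)^J\zeta\le N^{-2+o(1)}$. Lemma 5 now gives
$$|\mathbb E\langle e_1,x^o_L\rangle|\le\sqrt2\,(3N)^{1/4}\beta_J\le1/N$$
for large $N$. ∎

### C.3 Proof of Theorem 4

**The type model.** Let $k=3m+1$. Take a complete binary tree of height $h=5k$, with $V=2^{h+1}-1$ nodes. A type consists of a node and some signs:

- At a leaf $w$ there is one sign, $\chi_w=+1$.
- At an inner node $w$ with children $c,c'$ there are three signs, subject to $\chi_w=\chi_c\chi_{c'}$.

Let $\nu$ be uniform on the $5\cdot2^h-4$ types. Let $H$ consist of the $V$ types whose signs are all $+1$. Then $\nu(H)>2/5$.

If $\theta'$ is at a child $w$ of the node of $\theta$, put $B(\theta,\theta')=-B(\theta',\theta)=\chi_w(\theta)\chi_w(\theta')$. For all other pairs put $B=0$. Let $\lambda$ be the indicator that a type is at a leaf. The answers are deterministic:
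$$\bar A(\theta,\theta')=\tfrac12B(\theta,\theta')+\frac{\lambda(\theta)-\lambda(\theta')}V .$$

Let $\psi(\theta')=\chi_{\rm root}(\theta')$ if $\theta'$ is at the root, and $\psi(\theta')=0$ otherwise. At an inner node,
$$\chi_w-\chi_c-\chi_{c'}=(1-\chi_c)(1-\chi_{c'})-1\ge-1 .$$
Hence, for $\theta$ uniform on $H$ and any type $\theta'$,
$$V\,\mathbb EB(\theta,\theta')\ge2\lambda(\theta')-1-\psi(\theta').$$
Since $\mathbb E\lambda(\theta)=(V+1)/(2V)$, it follows that
$$\mathbb E\bar A(\theta,\theta')\ge\frac1{2V^2}-\frac{\psi(\theta')}{2V}.$$
We have $1/(2V^2)\ge2^{-30m-13}$. By Lemma 2, it suffices to prove that $\mathbb E\psi(\theta_o)=0$.

**The root sign is unbiased.** Condition on the nodes of all samples, and fix a possible transcript whose output is at the root. This transcript occurs exactly when the products $\chi_w(\theta_i)\chi_w(\theta_j)$ take prescribed values for all compared pairs at adjacent nodes. Here $w$ is the lower of the two nodes.

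Expand the indicator of this event as a polynomial in the signs. The contribution of the transcript to $\mathbb E\psi(\theta_o)$ is then a linear combination of terms
$$\mathbb E\Big[\chi_{\rm root}(\theta_o)\prod_{(i,j)\in E'}\chi_w(\theta_i)\chi_w(\theta_j)\Big],$$
where $E'$ is a set of compared pairs at adjacent nodes. In these terms the index $o$ is fixed and the types are independent.

Suppose that one such term is nonzero. Then, for each sample at an inner node, its three signs occur with exponents of the same parity. Call the sample *odd* if that parity is odd. Call a sample at a leaf odd if its one sign has odd exponent. The sign $\chi_{\rm root}$ occurs only for sample $o$, so $o$ is the only odd sample at the root.

Replay the run, discarding samples one at a time and discarding all remaining samples at the end. At each moment, let $Z$ be the set of nodes at which an odd number of odd samples have been discarded.

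Consider a tree edge with no currently stored sample at either end. Take a pair of $E'$ on this edge. If one of its samples has been discarded, then the other has been drawn and is not stored, so it too has been discarded. Count these discarded pairs modulo two, once from each end of the edge. The two counts show that both ends lie in $Z$ or neither does. Since each node meets at most three edges, at most $3m$ edges leave $Z$ at any moment.

At the start, $Z$ is empty. At the end nothing is stored, so no edge leaves $Z$. It contains the root, so it is the whole tree. Each discard changes at most one node. Therefore the number of leaves in $Z$ takes every value from $0$ to $2^h$.

On the other hand, this number equals
$$\sum_w\big(\mathbf 1_Z(w)-\mathbf 1_Z(\mathrm{parent}(w))\big)\,2^{\mathrm{height}(w)},$$
where the parent term is zero at the root. This is a sum of at most $3m+1=k$ numbers from $\{\pm1,\pm2,\dots,\pm2^h\}$. Since $k\ge4$, the number of such sums is at most
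$$\binom{2h+2+k}{k}\le(11.5\,e)^k<32^k=2^h ,$$
a contradiction. So every term vanishes, and $\mathbb E\psi(\theta_o)=0$. ∎
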